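# Low-rate error exponents of binary classical-quantum channels and linear data compression with quantum side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random coding exponent of a classical-quantum channel, established for symmetric channels by Renes and later for all channels, is optimal above the critical rate. Here I characterize the optimal exponent on an explicit range $0<R\le R_\star$, for every binary-input channel with distinct, nonorthogonal, finite-dimensional outputs $\rho_0,\rho_1$. It equals the best exponent of the distance enumerator of binary codes at $\beta=\operatorname{Tr}\sqrt{\rho_0}\sqrt{\rho_1}$, a regularized but purely combinatorial quantity. Consequently, the random coding exponent is optimal among all codes between the first linear programming rate and $R_\star$.

For symmetric channels this interval is nonempty whenever $\beta$ exceeds an absolute constant less than one. It covers all but a vanishing fraction of the subcritical rates when the outputs of a symmetric channel tend to a common full-rank state, or are pure and tend to each other. In general a gap remains between $R_\star$ and the critical rate; I close it for linear codes on binary pure-state channels. The results carry over to linear compression and linear privacy amplification of binary sources.

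## 1 Introduction

The reliability function of a classical channel is known at high rates, where the random coding bound [1] meets the sphere-packing bound [2]. Below the critical rate the two separate, and the distances between codewords begin to matter. For the binary symmetric channel, Litsyn [3] and Barg and McGregor [4] obtained converses by bounding the distance distribution and estimating the overlap of pairwise error events. The latter showed that, if the crossover probability is not too small, random coding remains optimal on an interval below the critical rate.

For classical-quantum (CQ) channels, Burnashev and Holevo [5] proved the random coding and expurgated bounds for pure outputs. Holevo [6] extended the expurgated bound to mixed outputs, and Dalai [7] proved the sphere-packing bound. Renes [8] then showed that linear codes on symmetric channels achieve
$$
E(R)\ge\max_{s\in[0,1]}\big(E_0(s)-sR\big),\qquad E_0(s)=-\ln\operatorname{Tr}\Big[\Big(\tfrac1{|\mathcal X|}\sum_x\rho_x^{1/(1+s)}\Big)^{1+s}\Big].\tag{1}
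$$
This is tight above $R_{\rm crit}=E_0'(1)$. The symmetry assumption was removed in [9, 10], and Cheng and Liu [11] gave a one-shot version. Lower rates are left open in these works. Apart from sphere packing, the published converses I know of in that range use only the worst pair of codewords [5–7, 12].

For linear codes the same exponent governs data compression with quantum side information and, by duality, privacy amplification [8, 13]. Li, Yao, and Hayashi [14] suggested that the low-rate privacy amplification problem is combinatorial, and Renes [8] traced this to the corresponding feature of channel coding.

In this paper I turn that expectation into an identity. I show that Holevo's union bound is exponentially tight for every code on a binary symmetric CQ channel whose maximal error has exponent above an explicit threshold. The same holds for constant-composition codes on nonsymmetric binary channels. With $\beta=\operatorname{Tr}\sqrt{\rho_0}\sqrt{\rho_1}\in(0,1)$, it follows that for $0<R\le R_\star$ the reliability function is the best exponent of
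$$
\frac1{|\mathcal C|}\sum_{c\ne c'\in\mathcal C}\beta^{\,d_H(c,c')}
$$
over binary codes $\mathcal C$ of rate $R$. This range always includes all rates at which Holevo's expurgated bound improves on random coding.

A linear programming bound then makes (1) an equality on an explicit interval. In the weak-signal limits of Section 4.2, that interval contains almost all subcritical rates. For linear codes on binary pure-state channels the characterization extends to all rates.

The closest earlier argument is that of [4]. With noncommuting outputs, however, there are no joint error events whose overlaps could be estimated. Instead, I show that if the union bound is loose, then a Gram matrix of the code remains nearly positive semidefinite after its diagonal is deleted. Entropy inequalities convert this positivity into a single-letter lower bound on the error probability.

## 2 Mathematical setup

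### 2.1 Entropies

Hilbert spaces are finite-dimensional and logarithms are natural. Inverses and logarithms of operators are taken on their supports. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and $h$ for the binary entropy. We use Fannes' continuity bound and its conditional version, which does not depend on the dimension of the conditioning system [15].

Let $B_{\bar i}$ denote all of $B_1,\dots,B_n$ except $B_i$. Strong subadditivity gives
$$
H(B^n|C)\ge\sum_iH(B_i|CB_{\bar i}).\tag{2}
$$
For a state $\tau$ and $A,A'>0$, the Gibbs variational principle and the Golden–Thompson inequality give
$$
H(\tau)+\operatorname{Tr}[\tau(\ln A+\ln A')]\le\ln\operatorname{Tr}[AA'].\tag{3}
$$
If $A,A'>0$ and $\begin{pmatrix}A&Y\\Y^\dagger&A'\end{pmatrix}\ge0$, then
$$
\operatorname{Tr}[YY^\dagger\ln YY^\dagger]\le\operatorname{Tr}[YY^\dagger\ln A]+\operatorname{Tr}[Y^\dagger Y\ln A'].\tag{4}
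$$
Indeed, $A'\ge Y^\dagger A^{-1}Y$. Put $\sigma=YY^\dagger$. By operator monotonicity of the logarithm and polar decomposition, the last term in (4) is at least $\operatorname{Tr}[\sigma\ln(\sigma^{1/2}A^{-1}\sigma^{1/2})]$. This is at least $\operatorname{Tr}[\sigma(\ln\sigma-\ln A)]$ by the Hiai–Petz inequality [16].

We also need three monotone metrics [17]. For Hermitian $Y$, written in an eigenbasis of $\sigma>0$ with eigenvalues $s_j$, let
$$
Q^{m}_\sigma(Y)=\sum_{j,k}\frac{|Y_{jk}|^2}{m(s_j,s_k)},
$$
where $m={\rm g},{\rm l},{\rm a}$ is the geometric, logarithmic, or arithmetic mean.

The form $Q^{\rm g}_\sigma(Y)=\operatorname{Tr}[Y\sigma^{-1/2}Y\sigma^{-1/2}]$ is multiplicative under tensor products. It does not increase when a channel is applied to both arguments. We have $Q^{\rm l}\le Q^{\rm g}$, and both satisfy $Q_\sigma\le Q_{\sigma'}/\lambda$ when $\sigma\ge\lambda\sigma'$. For traceless $Y$ with $\sigma+Y\ge0$, Taylor's formula reads
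$$
D(\sigma+Y\|\sigma)=\int_0^1(1-u)\,Q^{\rm l}_{\sigma+uY}(Y)\,du.\tag{5}
$$

### 2.2 Channels and codes

Let $x\mapsto\rho_x$ be a channel with a finite input alphabet and no two orthogonal outputs. Define
$$
\beta_{xx'}=\operatorname{Tr}\sqrt{\rho_x}\sqrt{\rho_{x'}},\qquad
\omega_{xx'}=\beta_{xx'}^{-1}\,\rho_x^{1/4}\rho_{x'}^{1/2}\rho_x^{1/4},
$$
$$
\theta_{xx'}=-\tfrac12\ln\beta_{xx'}+\tfrac14\big(D(\omega_{xx'}\|\rho_x)+D(\omega_{x'x}\|\rho_{x'})\big).
$$
Applying (4) with $A=\rho_x^{1/2}$, $A'=\rho_{x'}^{1/2}$, and $Y=\rho_x^{1/4}\rho_{x'}^{1/4}$ gives
$$
D(\omega_{xx'}\|\rho_x)+D(\omega_{x'x}\|\rho_{x'})\le-2\ln\beta_{xx'}.\tag{6}
$$
For words $c,c'$, the symbols $\rho_c$, $\omega_{cc'}$, and $\beta_{cc'}$ denote the corresponding products.

A code is a set $\mathcal C$ of $M$ words of length $n$. Its smallest average and maximal error probabilities are $P_{\rm err}(\mathcal C)$ and $\varepsilon(\mathcal C)$. Holevo's union bound [6, Eq. (7)] states that
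$$
P_{\rm err}(\mathcal C)\le\Sigma(\mathcal C):=\frac1M\sum_{c\ne c'}\beta_{cc'}.\tag{7}
$$

Put $g_{xx'}=\operatorname{Tr}[\omega_{xx'}\ln\rho_x]-\operatorname{Tr}[\omega_{x'x}\ln\rho_{x'}]$. Call a code *balanced* if $\sum_ig_{c_ic_i'}=0$ for all codewords $c,c'$. If $g$ vanishes, the channel is pairwise reversible [2, 7] and all codes are balanced. This covers all pure-state channels. Since $g$ is antisymmetric, binary constant-composition codes are balanced on any channel.

For binary input we always assume $0<\beta_{01}<1$, and abbreviate
$$
\beta=\beta_{01},\quad \theta=\theta_{01},\quad \rho=\rho_0,\quad \omega=\omega_{01},
$$
$$
\mu=\ln\frac1\beta,\qquad p_\star=\frac\beta{1+\beta},\qquad R_0=E_0(1)=\ln\frac2{1+\beta}.
$$
By (6), $\theta\le\mu$. Since $\beta\rho^{-1/4}\omega\rho^{-1/4}$ is a compression of $\sqrt{\rho_1}$, we also have
$$
Q^{\rm g}_\rho(\omega-\rho)\le\xi:=\beta^{-2}-1.\tag{8}
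$$

A binary channel is *symmetric* if conjugation by a unitary $V$ exchanges its outputs. Any two pure states form such a channel. For symmetric channels $g=0$, and (6) gives $D(\omega\|\rho)\le\theta$. Finally, $I_{\rm acc}$ denotes the accessible information of the ensemble containing $\rho$ and $\omega$ with probabilities $1-p_\star$ and $p_\star$.

## 3 Tightness of the union bound

Call $T$ a *threshold* for a class of codes if, for every $\delta>0$ and all sufficiently large $n$, every length-$n$ code in the class satisfies
$$
\varepsilon(\mathcal C)\le e^{-n(T+\delta)}\quad\Longrightarrow\quad\Sigma(\mathcal C)\le e^{n^{2/3}}\varepsilon(\mathcal C).\tag{9}
$$

**Theorem.** *Under the assumptions of Section 2.2, the following are thresholds.*

*(a) For balanced codes over any finite alphabet,*
$$
T_a=\max_w\frac{\sum_{x,x'}w_{xx'}\beta_{xx'}\theta_{xx'}}{\sum_{x,x'}w_{xx'}\beta_{xx'}},
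$$
*where $w$ ranges over nonzero positive semidefinite matrices with nonnegative entries. For binary input, $T_a=p_\star\theta$.*

*(b) For all codes on a binary symmetric CQ channel, $T_b=p_\star\theta-I_{\rm acc}$.*

*(c) For all codes on a binary symmetric CQ channel with $(1-\eta)\rho\le\omega\le(1+\eta)\rho$ and $\eta<1$,*
$$
T_c=\frac{1+\eta}{1-\eta}\cdot\frac{\beta^{-2}-1}{8}.
$$

*(d) For linear codes on a binary pure-state channel, $T_d=R_0-R_{\rm crit}$.*

To prove (a)–(c), put $\ell=n^{2/3}$ and consider balanced codes with $n\to\infty$ and $\Sigma>e^\ell\varepsilon$. It suffices to show that $\ln(1/\varepsilon)\le nT+o(n)$. All asymptotic estimates below depend only on the channel.

### 3.1 Approximate positivity

Let $\varrho=\bigoplus_{c\in\mathcal C}\rho_c$ act on the direct sum of the supports of the $\rho_c$. On this space define the block matrix
$$
K_{cc}=0,\qquad K_{cc'}=\rho_c^{1/4}\rho_{c'}^{1/4}\quad(c\ne c').
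$$
Then $\|K\|_2^2=M\Sigma$. We first construct $\Delta\ge0$ such that
$$
\|K-\Delta\|_2=o(\|K\|_2),\qquad\operatorname{Tr}[\rho_c^{1/2}\Delta_{cc}]\le\varepsilon\quad\text{for all }c.\tag{10}
$$

Divide the real line into intervals of length $\ell$. Let $\mathcal P$ be the pinching by the corresponding spectral projections of $\ln\varrho$.

In product eigenbases, the squared entries of $K_{cc'}$ are $\sqrt{\lambda\lambda'}\,|\langle e|e'\rangle|^2$, where $\lambda,\lambda'$ are the eigenvalues belonging to $e,e'$. After normalization they form a product distribution, the tilted distribution of Nussbaum and Szkoła [18]. Under it, $\ln(\lambda/\lambda')$ has mean $\sum_ig_{c_ic_i'}=0$ and variance $O(n)$.

A uniformly shifted grid therefore separates $\ln\lambda$ from $\ln\lambda'$ with probability $O(\sqrt n/\ell)$. Fix a shift for which $\|K-\mathcal PK\|_2^2=O(n^{-1/6})\|K\|_2^2$.

Let $\{\Lambda_c\}$ be a decoder with maximal error $\varepsilon$, and set
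$$
\Delta^0_{cc'}=\rho_c^{1/4}\Big(\sum_{a\notin\{c,c'\}}\Lambda_a\Big)\rho_{c'}^{1/4},\qquad\Delta=\mathcal P\Delta^0.
$$
The quadratic form of $\Delta^0$ at $(v_c)$ is $\sum_a\|\Lambda_a^{1/2}\sum_{c\ne a}\rho_c^{1/4}v_c\|^2$, so $\Delta\ge0$. Also, $\operatorname{Tr}[\rho_c^{1/2}\Delta_{cc}]=\operatorname{Tr}[\rho_c(1-\Lambda_c)]\le\varepsilon$.

Write $K-\Delta^0=N+N^\dagger-N'$. Here $N$ has only the off-diagonal blocks $\rho_c^{1/4}\Lambda_c\rho_{c'}^{1/4}$, and $N'$ has only the diagonal blocks $\rho_c^{1/4}(1-\Lambda_c)\rho_c^{1/4}$. Entries surviving the pinching have $\sqrt{\lambda\lambda'}\le e^{\ell/2}\lambda'$, whence
$$
\|\mathcal PN\|_2^2\le e^{\ell/2}\sum_{c\ne c'}\operatorname{Tr}[\rho_{c'}\Lambda_c^2]\le e^{\ell/2}M\varepsilon\le e^{-\ell/2}\|K\|_2^2.
$$
The same bound holds for $\mathcal PN'$. This proves (10).

We need a similar statement with one position removed. Fix $i$, and define $K'$ and $\varrho'$ as above but omitting the $i$th tensor factor. The blocks remain indexed by $\mathcal C$. Since all $\beta_{xx'}$ are positive, $\|K'\|_2$ and $\|K\|_2$ are comparable. We claim that, uniformly in $i$,
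$$
\|K'-\Delta'\|_2=o(\|K\|_2)\quad\text{for some }\Delta'\ge0.\tag{11}
$$

For each pair $x,x'$, choose unit eigenvectors $e,e'$ of $\rho_x,\rho_{x'}$ with $\langle e|\rho_x^{1/4}\rho_{x'}^{1/4}|e'\rangle\ne0$. For $(c_i,c_i')=(x,x')$, define
$$
\Psi(Y)_{cc'}=\frac{\langle e|Y_{cc'}|e'\rangle}{\langle e|\rho_x^{1/4}\rho_{x'}^{1/4}|e'\rangle},
$$
where the vectors act on the $i$th factor. Then $\Psi(K)=K'$. The map $\Psi$ is a fixed linear combination of compressions by partial isometries, each of which intertwines $\varrho$ with a constant multiple of $\varrho'$. Hence
$$
\|\Psi(Y)\|_2=O(\|Y\|_2),\qquad\|\varrho'^{1/4}\Psi(\Delta)\varrho'^{1/4}\|_1=O\big(\operatorname{Tr}[\varrho^{1/2}\Delta]\big)=O(M\varepsilon).
$$

Choose a pinching $\mathcal P'$ for $\varrho'$ as before. The mean of $\ln(\lambda/\lambda')$ is now $O(1)$, so $L=\mathcal P'K'$ satisfies $\|K'-L\|_2=o(\|K\|_2)$.

The matrix $K'+\varrho'^{1/2}$ is a Gram matrix, and thus $L\ge-\varrho'^{1/2}$. Considering each spectral interval separately shows that the negative part obeys $L_-\le e^{\ell/2}\varrho'^{1/2}$. Consequently,
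$$
\begin{aligned}
\|L_-\|_2^2=-\operatorname{Tr}[L_-K']
&\le|\operatorname{Tr}[L_-\Psi(K-\Delta)]|+|\operatorname{Tr}[L_-\Psi(\Delta)]|\\
&\le o(\|K\|_2^2)+O(e^{\ell/2}M\varepsilon)=o(\|K\|_2^2).
\end{aligned}
$$
Taking $\Delta'=L_+$ proves (11).

### 3.2 An entropic bound on the error probability

Associate to a nonzero block matrix $Y$ the state
$$
\tau^Y_{CC'B^n}=\|Y\|_2^{-2}\sum_{c,c'}|c,c'\rangle\langle c,c'|\otimes Y_{cc'}Y_{cc'}^\dagger.
$$
This is the image of the normalized vectorization of $Y$ under a channel. By (10), $\|\tau^K-\tau^\Delta\|_1=o(1)$.

Set $A_c=\Delta_{cc}+\varepsilon\rho_c^{1/2}$. Apply (4) to $A_c$, $A_{c'}$, and $\Delta_{cc'}$, and sum over all $c,c'$. Writing $\tau_c$ for the state of $B^n$ given $C=c$, we obtain, in the state $\tau^\Delta$,
$$
\ln\|\Delta\|_2^2-H(CC'B^n)\le2\,\mathbb E\operatorname{Tr}[\tau_C\ln A_C].
$$
Since $\operatorname{Tr}[A_c\rho_c^{1/2}]\le2\varepsilon$, inequality (3) turns this into
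$$
\ln\|\Delta\|_2^2-H(CC'B^n)+2H(B^n|C)+\mathbb E\operatorname{Tr}[\tau_C\ln\rho_C]\le2\ln(2\varepsilon).\tag{12}
$$
All dimensions are $e^{O(n)}$, and $\|\ln\varrho\|_\infty=O(n)$. Replacing $\Delta$ by $K$ therefore changes the left side by $o(n)$.

In $\tau^K$, a pair $c\ne c'$ has probability $\beta_{cc'}/\|K\|_2^2$ and conditional state $\omega_{cc'}$. The left side of (12) thus becomes
$$
\mathbb E\ln\beta_{CC'}-\mathbb E\,D(\omega_{CC'}\|\rho_C)+2I(C':B^n|C).
$$
The law of $(C,C')$ is symmetric, so
$$
\ln\frac1\varepsilon\le\sum_i\mathbb E\,\theta_{C_iC_i'}-I(C':B^n|C)+o(n).\tag{13}
$$

### 3.3 Single-letter thresholds

Fix $i$, and let $\Pi_x$ project onto the blocks of $K'$ with $c_i=x$. The marginal of $\tau^K$ on $CC_i'B_iB_{\bar i}$ is proportional to
$$
\sum_{c,x}|c,x\rangle\langle c,x|\otimes\beta_{c_ix}\,\omega_{c_ix}\otimes(K'\Pi_xK')_{cc}.\tag{14}
$$
By (11), substituting $\Delta'$ for $K'$ and renormalizing changes this state by $o(1)$ in trace norm. Expectations of $\theta_{C_iC_i'}$ and conditional entropies of a single output then change by $o(1)$, uniformly in $i$. We make this substitution whenever we estimate the $i$th term of a sum.

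**Part (a).** The law of $(C_i,C_i')$ is now proportional to $\beta_{xx'}w_{xx'}$, where $w_{xx'}=\operatorname{Tr}[\Pi_x\Delta'\Pi_{x'}\Delta']$. This is the Gram matrix of the positive operators $\Delta'^{1/2}\Pi_x\Delta'^{1/2}$. It is therefore positive semidefinite with nonnegative entries. Dropping the mutual information in (13) proves (a).

For binary input, $2w_{01}\le w_{00}+w_{11}$, with equality for constant $w$. This gives $T_a=p_\star\theta$ and
$$
p:=\Pr[C_i\ne C_i']\le p_\star.\tag{15}
$$

Now suppose the channel is binary and symmetric. Conjugate $B_j$ by $V^\dagger$ whenever $C_j=1$. Given $C,C'$, the outputs are then independent, and $B_j$ is in state $\rho$ or $\omega$ according as $b_j=C_j\oplus C_j'$ is $0$ or $1$. By (2) and (13),
$$
\ln\frac1\varepsilon\le\sum_i\Big(\theta\Pr[b_i=1]-I(b_i:B_i|CB_{\bar i})\Big)+o(n).\tag{16}
$$
We may also measure every $B_j$ before applying (2). By data processing, (16) then holds with all the $B_j$ replaced by the outcomes $Y_j$.

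**Part (b).** Use a measurement attaining $I_{\rm acc}$, with outcome distributions $P_0,P_1$ on $\rho,\omega$. Let $U=(C,Y_{\bar i})$. The $i$th term in the measured version of (16) is
$$
p\big(\theta-D(P_1\|P_0)\big)+\mathbb E\,D(P_{Y_i|U}\|P_0).
$$
We have $\theta\ge D(\omega\|\rho)\ge D(P_1\|P_0)$. In view of (15), the term is at most $T_b$ provided that
$$
\mathbb E\,D(P_{Y_i|U}\|P_0)\le D\big((1-p_\star)P_0+p_\star P_1\,\big\|\,P_0\big).\tag{17}
$$

To prove (17), let $\{\Gamma_u\}$ be the measurement producing $U$, and colour each outcome $u$ by its value of $c_i$. The matrix $w_{uu'}=\operatorname{Tr}[\Gamma_u\Delta'\Gamma_{u'}\Delta']$ is again positive semidefinite and nonnegative. Let $a_0(u)$ and $a_1(u)$ be its row sums over the same and the opposite colour. By (14), $\Pr[U=u,b_i=b]$ is proportional to $\beta^ba_b(u)$.

Discard zero rows, so that $a_0(u)\ge w_{uu}>0$. Put $r=a_1/a_0$ and $\langle f\rangle=\sum_ua_0(u)f(u)$.

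For $t>0$, let $\phi=r/(1+tr)$ and $\psi=r/(r+t)$. Test positivity of $w$ on the vector equal to $\phi$ on one colour and $-\psi$ on the other. Add the inequality with the colours exchanged, and bound the same-colour terms using $2xy\le x^2+y^2$. This gives
$$
2\sum_{u,u'\text{ of opposite colours}}w_{uu'}\phi(u)\psi(u')\le\langle\phi^2+\psi^2\rangle.
$$
Since $(t\phi(u)+\psi(u')-1)^2\ge0$,
$$
2t\,\phi(u)\psi(u')\ge1-(1-t\phi(u))^2-(1-\psi(u'))^2.
$$
Substitution and simplification yield
$$
\Big\langle\frac{r^2}{1+tr}\Big\rangle\le\Big\langle\frac r{r+t}\Big\rangle.\tag{18}
$$
Letting $t\to0$ also gives $\langle r^2\rangle\le\langle1\rangle$.

Let $\Lambda=\beta P_1(Y)/P_0(Y)$ with $Y\sim P_0$, so that $\mathbb E\Lambda=\beta$. The function $k(t)=\mathbb E(\Lambda-t)_+-(\beta-t)_+$ is nonnegative. On $[0,\beta]$ it equals $\mathbb E(t-\Lambda)_+$ and is nondecreasing. Taylor's formula for $t\mapsto(1+rt)\ln(1+rt)$ gives
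$$
F(r):=(1+\beta r)\,D\Big(\frac{P_0+\beta rP_1}{1+\beta r}\Big\|P_0\Big)=\int_0^\infty\frac{r^2}{1+tr}\,k(t)\,dt.
$$
In this notation, (17) reads $\langle F(r)\rangle\le F(1)\langle1+\beta r\rangle/(1+\beta)$.

We need two scalar estimates. With $v=(r-1)^2/2$, the first is
$$
\frac12\Big(\frac{r^2}{1+tr}+\frac r{r+t}\Big)-\frac r{1+t}
=\frac{(1-t)vr}{(1+t)\big((1+t)^2r+2tv\big)}\le v\,\frac{(1-t)_+}{(1+t)^3}.\tag{19}
$$
The second is
$$
\int_0^\infty\frac{(1-t)_+}{(1+t)^3}\,k(t)\,dt\le\frac{F(1)}{1+\beta}.\tag{20}
$$
To see (20), note that $j(t)=\frac1{(1+\beta)(1+t)}-\frac{(1-t)_+}{(1+t)^3}$ changes sign once, from negative to positive, at some $t_0\in(0,\beta)$. Therefore
$$
\int_0^\infty jk\ge k(t_0)\int_0^\beta j=k(t_0)\,\frac{(1+\beta)\ln(1+\beta)-\beta}{(1+\beta)^2}\ge0.
$$
Combining (18)–(20), we obtain
$$
\langle F(r)\rangle\le F(1)\Big\langle r+\frac v{1+\beta}\Big\rangle=\frac{F(1)}{1+\beta}\Big\langle\frac{1+r^2}2+\beta r\Big\rangle\le\frac{F(1)}{1+\beta}\langle1+\beta r\rangle.
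$$
This proves (b).

**Part (c).** Now keep the conditioning system $S=CB_{\bar i}$ quantum. Let $a_b$ denote the operator $\bigoplus_c(\Delta'\Pi_{c_i\oplus b}\Delta')_{cc}$, with $\Delta'$ scaled so that $\tau_S=a_0+\beta a_1$ has unit trace. Then
$$
\tau_{B_iS}=\rho\otimes a_0+\omega\otimes\beta a_1,\qquad p=\beta\operatorname{Tr}a_1.
$$

Put $a=a_0+a_1$ and $J=\Pi_0-\Pi_1$. Taking diagonal blocks sends $\Delta'^2$ to $a$, and $\Delta'J\Delta'$ to $J(a_0-a_1)$. Monotonicity of $Q^{\rm g}$ gives
$$
Q^{\rm g}_a(a_0-a_1)\le Q^{\rm g}_{\Delta'^2}(\Delta'J\Delta')=\operatorname{Tr}[J\Delta'J\Delta']=\operatorname{Tr}[a_0-a_1].
$$
Expanding $a_0-a_1=a-2a_1$ shows that $Q^{\rm g}_a(a_1)\le\frac12\operatorname{Tr}a_1$. Since $\tau_S\ge\beta a$, it follows that
$$
Q^{\rm g}_{\tau_S}(\beta a_1-p\tau_S)=Q^{\rm g}_{\tau_S}(\beta a_1)-p^2\le\tfrac p2-p^2.
$$

Both $\tau_{B_iS}$ and $\tau_{B_i}\otimes\tau_S$ dominate $(1-\eta)\rho\otimes\tau_S$. Their difference is $(\omega-\rho)\otimes(\beta a_1-p\tau_S)$. With $\zeta=(1+\eta)/(1-\eta)$, formulas (5) and (8) give
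$$
I(B_i:S)\le\zeta\,\tfrac\xi2\big(\tfrac p2-p^2\big),\qquad
D(\tau_{B_i}\|\rho)\le\frac{p^2Q^{\rm l}_\rho(\omega-\rho)}{2(1-\eta)}\le\zeta p^2D(\omega\|\rho).
$$
The $i$th term of (16) equals
$$
\tfrac p2\big(\mu-D(\omega\|\rho)\big)+D(\tau_{B_i}\|\rho)+I(B_i:S).
$$
Using $D(\omega\|\rho)\le\mu\le\xi/2$ and $p^2\le p/2$, this is at most $\zeta\frac\xi2p(1-p)\le\zeta\xi/8$. This proves (c).

### 3.4 Linear codes and pure outputs

Let $\gamma=\sqrt\beta$ be the overlap of the two outputs, and let $G$ be a full-rank generator matrix of $\mathcal C$. Let $X^n$ consist of independent bits with $\Pr[X_i=1]=(1-\gamma)/2$, and define $q(y)=M\Pr[GX^n=y]$.

By Fourier transformation, the $q(y)$ are the eigenvalues of the Gram matrix of the codeword states. The square-root measurement is optimal for such geometrically uniform ensembles [19]. Writing $\operatorname{avg}$ for the uniform average over $y$, we thus have
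$$
\Sigma=\operatorname{avg}(q-1)^2,\qquad P_{\rm err}=1-(\operatorname{avg}\sqrt q)^2.\tag{21}
$$
In particular, $\operatorname{avg}(\sqrt q-1)^2\le2\varepsilon$. Let $f=q(GX^n)\,\mathbf 1[q(GX^n)\ge4]$ and $m=\Pr[f>0]$. Splitting the averages at $q=4$ gives
$$
m\le8\varepsilon,\qquad\Sigma\le18\varepsilon+\mathbb Ef.\tag{22}
$$

We may assume $m>0$. Write $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$, and $\operatorname{Ent}_i$ for the same functional with only $X_i$ averaged. Jensen's inequality and tensorization of entropy [20, Theorem 4.10] give
$$
(\mathbb Ef)\ln\frac1m\le\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}_if.\tag{23}
$$

A zero column of $G$ contributes nothing. For a nonzero column $G_i$, partition the values of $y$ into pairs $\{y,y+G_i\}$. On one pair, write the two probabilities of $GX^n-X_iG_i$ as $\alpha(1\pm t)/M$, with $|t|\le1$. The two values of $q$ are then $\alpha(1\pm\gamma t)$, and their averages over $X_i$ are $\alpha(1\pm\beta t)$.

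Suppose both values of $q$ are at least $4$, and put $z=\beta t^2$. The pair contributes $2\alpha^2(1+z)/M$ to $\mathbb Ef$ and $2\alpha^2e(z)/M$ to $\mathbb E\operatorname{Ent}_if$, where
$$
e(z)=\tfrac12\sum_\pm\Big[(1\pm\gamma t)^2\ln(1\pm\gamma t)-(1\pm t)(1\pm\beta t)\ln(1\pm\beta t)\Big].
$$
Expanding the logarithms gives
$$
e(z)=\frac{1-\beta}2z-\sum_{k\ge2}e_kz^k,\qquad e_k=\frac1{2(2k-1)}\int_\beta^1u^{k-2}(1-u)\,du\ge0.
$$
Hence $(1+z)e'(z)-e(z)\ge\frac{1-\beta}2-\sum_{k\ge2}(2k-1)e_k=0$, and so
$$
\frac{e(z)}{1+z}\le\frac{e(\beta)}{1+\beta}=E_0(1)-E_0'(1)=T_d.
$$
The middle equality follows from $E_0(s)=-\ln\sum_\pm\big(\frac{1\pm\gamma}2\big)^{1+s}$.

If exactly one value of $q$ on a pair is at least $4$, that value is at most $4\frac{1+\gamma}{1-\gamma}$. We always have $\operatorname{Ent}_if\le\ln\frac2{1-\gamma}\,\mathbb E_if$. All such pairs together therefore contribute at most $\kappa m$, with $\kappa$ depending only on $\gamma$. The remaining pairs contribute zero.

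Thus (23) becomes $(\mathbb Ef)\ln(1/m)\le nT_d\,\mathbb Ef+n\kappa m$. If $\varepsilon\le e^{-n(T_d+\delta)}$ and $n$ is large, this forces $\mathbb Ef\le2\kappa m/\delta$. By (22), $\Sigma\le(18+16\kappa/\delta)\varepsilon$. This proves (d) and completes the proof of the theorem. ∎

## 4 Error exponents

### 4.1 Channel coding

For $R>0$, let $E(R)$ be the supremum of $\limsup_n-\frac1n\ln P_{\rm err}(\mathcal C_n)$ over code sequences with $\liminf_n\frac1n\ln|\mathcal C_n|\ge R$. Define $E_\Sigma(R)$ in the same way, with $\Sigma$ in place of $P_{\rm err}$. A superscript "lin" restricts to linear codes. For binary input, $E_\Sigma$ depends on the channel only through $\beta$.

Discarding at most half of a code leaves maximal error at most $2P_{\rm err}$. Passing to a constant-composition subcode costs only a further polynomial factor in size. So for binary or pairwise reversible channels, (7) and (9) give
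$$
E_\Sigma(R)\le E(R)\le\max\{E_\Sigma(R),T\},\tag{24}
$$
where $T$ is the smallest applicable threshold among (a)–(c).

For a linear code on a binary symmetric channel, symmetrizing the decoder shows that $\varepsilon=P_{\rm err}$. On these channels (24) therefore also holds for the linear exponents, with $T_d$ available in the pure-state case.

From now on the input is binary. A random linear code of dimension $k$ has $\mathbb E\Sigma\le2^{k-n}(1+\beta)^n$, so $E_\Sigma(R)\ge E^{\rm lin}_\Sigma(R)\ge R_0-R$. Hence, for every binary-input channel with $0<\beta<1$,
$$
\boxed{\,E(R)=E_\Sigma(R)\qquad\text{for }0<R\le R_\star:=R_0-T.\,}\tag{25}
$$
Since $T\le p_\star\mu$, we have $R_\star\ge\ln2-h(p_\star)>0$. The latter is the rate at which Holevo's expurgated exponent joins the line $R_0-R$.

For pure outputs, part (d), together with (1) and the sphere-packing bound [7], characterizes the linear exponent at every positive rate below capacity:
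$$
E^{\rm lin}(R)=\begin{cases}E^{\rm lin}_\Sigma(R),&R\le R_{\rm crit},\\[2pt] \max_{s\in[0,1]}\big(E_0(s)-sR\big),&R\ge R_{\rm crit}.\end{cases}\tag{26}
$$

Classical bounds on the distance distribution now become converses for quantum channels. Let $R_{\rm LP}(p)=h\big(\frac12-\sqrt{p(1-p)}\big)$ be the first linear programming rate [21]. For $p_\star\le p<\frac12$ and $R>R_{\rm LP}(p)$,
$$
E_\Sigma(R)\le p\mu+\ln2-h(p)-R.\tag{27}
$$
This bound is due to Litsyn [3] and Ashikhmin and Barg [22]. For completeness, here is a proof using the eigenfunction method of [23].

Put $\kappa=\sqrt{p/(1-p)}$, $y=(1-\kappa)/(1+\kappa)$, and $\nu=y^2/(1+y^2)$. Then $h(\nu)=R_{\rm LP}(p)$ and $2\sqrt{\nu(1-\nu)}=1-2p$. Choose $\nu'\in(\nu,\frac12)$ with $h(\nu')<R$.

Restrict the adjacency matrix $A$ of the Hamming cube to weights within $\sqrt n$ of $\nu'n$. On radial functions it is tridiagonal, with entries $\sqrt{(k+1)(n-k)}$. Its nonnegative radial unit Perron vector $\phi$ thus has eigenvalue $(2\sqrt{\nu'(1-\nu')}+o(1))n$. For large $n$, it follows that $A\phi\ge((1-2p)n+1)\phi$ on the whole cube. Define
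$$
f(x)=2(pn-|x|)\Big(\sum_v\phi(v)(-1)^{v\cdot x}\Big)^2.
$$
The Fourier coefficients of $f$ are $(A\phi-(1-2p)n\phi)*\phi\ge\phi*\phi$, so $\sum_{c,c'}f(c+c')\ge M^2$. Moreover, $f(0)\le e^{nh(\nu')+o(n)}=o(M)$, and $f(x)\le0$ for $|x|\ge pn$.

For $d=|x|\le pn$, Cauchy–Schwarz gives $f(x)\le n\sum_k\mathsf K_k(d)^2/\binom nk$. The sum runs over the chosen weights, and $\mathsf K_k(d)$ is the coefficient of $z^k$ in $(1-z)^d(1+z)^{n-d}$. On $|z|=y$, the modulus of this polynomial increases with $\operatorname{Re}z$, because $d/(n-d)\le\kappa^2$. Thus $|\mathsf K_k(d)|\le y^{-k}(1+y)^n\kappa^d$.

Using Stirling's formula and $\kappa^{2d}\le\beta^d(\kappa^2/\beta)^{pn}$, we get
$$
f(x)\le\beta^{|x|}\exp\Big(n\big[p\mu+\ln2-h(p)+D(\nu'\|\nu)\big]+o(n)\Big),
$$
where $D(\nu'\|\nu)$ is the binary relative entropy. Summing over distinct codewords and letting $\nu'\to\nu$ proves (27).

At $p=p_\star$, the right side of (27) is $R_0-R$. Combining this with (25) gives
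$$
\boxed{\,E(R)=E_0(1)-R\qquad\text{for }R_{\rm LP}(p_\star)<R\le R_\star.\,}\tag{28}
$$
On this interval no code, linear or not, improves on (1). For example, for pure outputs with overlap $0.9$, the interval contains $[0.020,0.052]$, while $R_{\rm crit}\approx0.059$.

### 4.2 Noisy channels

The interval in (28) can be empty when the channel has little noise. We now show that it is nonempty for every binary symmetric CQ channel with $\beta_0<\beta<1$, where $\beta_0<1$ is an absolute constant.

Put $Y=\omega-\rho$ and $\sigma_u=\rho+uY$ for $0<u<1$. By (8), $(1-u)Q^{\rm g}_{\sigma_u}(Y)\le\xi$. Next, $Q^{\rm a}_{\sigma_u}(Y)$ is the classical Fisher information of a suitable measurement [24]. If its outcome distributions on $\rho,\omega$ are $P_0,P_1$, then
$$
Q^{\rm a}_{\sigma_u}(Y)=\sum\frac{(P_1-P_0)^2}{(1-u)P_0+uP_1}\le\frac{\sum(\sqrt{P_1}-\sqrt{P_0})^2}{u(1-u)}\le\frac{I_{\rm acc}}{u(1-u)\,p_\star(1-p_\star)}.
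$$
The first inequality is Cauchy–Schwarz. The second follows by applying $D(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ to both terms of the mutual information.

The three means satisfy ${\rm l}^3\ge{\rm g}^2{\rm a}$ [25], so Hölder's inequality gives $Q^{\rm l}\le(Q^{\rm g})^{2/3}(Q^{\rm a})^{1/3}$. Inserting these bounds into (5) yields
$$
I_{\rm acc}\ge\tfrac8{27}\,p_\star(1-p_\star)\,D(\omega\|\rho)^3/\xi^2.
$$
Write $D(\omega\|\rho)=t\mu$ with $t\in[0,1]$. As $\beta\to1$, part (b) gives, uniformly over all such channels,
$$
R_\star\ge\tfrac12p_\star(1-t)\mu+I_{\rm acc}\ge(1-o(1))\Big(\frac{1-t}4+\frac{t^3}{54}\Big)\mu\ge(1-o(1))\frac\mu{54}.
$$
Since $R_{\rm LP}(p_\star)=O(\mu^2\ln\frac1\mu)$, the claim follows.

More is true in two weak-signal limits. Suppose that the outputs of a binary symmetric channel tend to a common full-rank state in fixed dimension, or that they are pure and $\beta\to1$. In both cases we can take $\eta\to0$ in part (c), so $R_\star\ge(\frac14-o(1))\mu$.

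In both cases we also have $R_{\rm crit}=(\frac14+o(1))\mu$. For pure outputs this follows from the formula for $E_0$ in Section 3.4. For full-rank outputs, put $\alpha=1/(1+s)$ and
$$
\phi(t)=\operatorname{Tr}\big[\big(\tfrac{1+t}2\rho_0^\alpha+\tfrac{1-t}2\rho_1^\alpha\big)^{1+s}\big].
$$
Since $\phi(\pm1)=1$, Taylor expansion gives $1-\phi(0)=\frac14(\phi'(1)-\phi'(-1))+O(\mu^2)$. That is,
$$
E_0(s)=\frac{1+s}8\operatorname{Tr}\big[(\rho_0^\alpha-\rho_1^\alpha)(\rho_0^{1-\alpha}-\rho_1^{1-\alpha})\big]+O(\mu^2).
$$
The $s$-derivative of the remainder is also $O(\mu^2)$, because $\rho_0^\alpha-\rho_1^\alpha$ and its $s$-derivative are $O(\sqrt\mu)$. The trace is stationary at $\alpha=\frac12$, where it equals $2(1-\beta)$. This gives the stated value of $R_{\rm crit}$.

In either limit, therefore, (28) shows that (1) is exact on a fraction $1-o(1)$ of the interval $(0,R_{\rm crit})$.

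### 4.3 Data compression with quantum side information

Consider a binary source $\sum_zP(z)|z\rangle\langle z|\otimes\varphi_B(z)$, compressed to its syndrome with respect to a linear code $\mathcal C$. Associate to it the symmetric channel
$$
\rho_x=\sum_zP(z)\,|z\oplus x\rangle\langle z\oplus x|\otimes\varphi_B(z).
$$
For a uniform codeword $c$, this channel outputs $c+Z^n$ and $B^n$. Given the syndrome of $Z^n$, the word $c+Z^n$ is uniform on its coset and independent of $Z^nB^n$. Recovering $c$ from the output is equivalent to recovering $Z^n$. The optimal decompression error is therefore $P_{\rm err}(\mathcal C)$.

For this channel,
$$
\beta=2\sqrt{P(0)P(1)}\operatorname{Tr}\sqrt{\varphi(0)}\sqrt{\varphi(1)},\qquad\ln(1+\beta)=\bar H^\uparrow_{1/2}(Z|B),
$$
where $\bar H^\uparrow_\alpha$ is the optimized Petz conditional entropy used in [8]. Provided $0<\beta<1$, the best exponent of linear compression at rate $R_{\rm DC}$ is thus
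$$
E^{\rm lin}_\Sigma(\ln2-R_{\rm DC})\qquad\text{for }\bar H^\uparrow_{1/2}(Z|B)+T\le R_{\rm DC}<\ln2.\tag{29}
$$
If also $R_{\rm DC}<\ln2-R_{\rm LP}(p_\star)$, this equals $R_{\rm DC}-\bar H^\uparrow_{1/2}(Z|B)$. The Toeplitz hashing of [8] then attains the best exponent of any linear compressor. For uniform $Z$ with pure side information, (26) covers the remaining rates as well.

## 5 Privacy amplification with linear extractors

The duality in [13, Theorem 3], in the form used in [8, Section 4], assigns to each binary CQ state $\psi_{XA}$ a dual binary source $\psi_{ZB}$. They satisfy $\widetilde H^\downarrow_2(X|A)+\bar H^\uparrow_{1/2}(Z|B)=\ln2$, where $\widetilde H^\downarrow_2$ is the sandwiched conditional entropy. For a linear code with generator matrix $G$, the decompression error of the dual source equals
$$
1-\max_\sigma F\big(\psi_{GX^n,A^n},\,\tfrac1M\mathbb 1\otimes\sigma_{A^n}\big)^2,\tag{30}
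$$
where $F$ is the fidelity.

Assume $0<\widetilde H^\downarrow_2(X|A)<\ln2$, and let $T$ be the threshold of the dual source. By (29), the best exponent of (30) over linear extractors of rate $R$ is $E^{\rm lin}_\Sigma(R)$ whenever
$$
0<R\le\widetilde H^\downarrow_2(X|A)-T.
$$
In this range the exponent depends on the state only through $\widetilde H^\downarrow_2(X|A)$, and finding it amounts to minimizing a weight enumerator. Without side information, (30) is the error probability in (21), so (26) applies at all rates below $H(X)$.

## 6 Discussion

The identity (25) removes the quantum aspects of the low-rate problem, but $E_\Sigma$ is not known in general. It is tied to the largest size $A(n,d)$ of a binary code of distance $d$. Turán's theorem gives $\Sigma\ge\beta^d(M/A(n,d)-1)$. If the Gilbert–Varshamov bound is asymptotically tight, optimizing over $d$ shows that $E_\Sigma$ is Holevo's expurgated exponent. Any improvement on that exponent at a rate $R\le R_\star$, for any binary-input CQ channel with $0<\beta<1$, would therefore beat the binary Gilbert–Varshamov bound exponentially.

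I have not determined $E(R)$ between $R_\star$ and $R_{\rm crit}$ in general. Parts (c) and (d) suggest that $R_0-R_{\rm crit}$ may be a threshold for all codes on every binary symmetric CQ channel. Proving this would require a sharper replacement for (4), which treats the pairs of codewords separately. For larger alphabets without pairwise reversibility, one would also need to replace $\Sigma$ by a sum of the actual pairwise error probabilities.
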